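# On Error Control in Neural Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural ordinary differential equations (Neural ODE) are commonly trained through an adaptive Runge–Kutta solver, whose tolerance is expected to limit the influence of the discretization. Training, however, selects the vector field after the error estimator has been fixed. We determine which estimators remain valid in this situation. The training loss and the reported error estimate bound the error of the learned vector field along a data trajectory, up to a sub-exponentially small term, if and only if the Runge–Kutta pair is exact on polynomial solutions of degree below the order of its estimator. The bound uses finitely many real data and holds for every step size controller. Among explicit pairs, only those whose estimator has the order of Euler's local error qualify. For the Dormand–Prince pair we give a polynomial vector field on which the estimate vanishes for every initial value and every step size, although no step is exact. Three additional evaluations per step restore the bound.

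## 1 Introduction

A Neural ODE (Chen et al., 2018) is a differential equation with a trainable right-hand side $f_\theta$. It is trained through a numerical solver, and the result may depend on that solver (Ott et al., 2021). The usual safeguard is an adaptive solver, such as that of Dormand and Prince (1980), which accepts a step only if an error estimate is below a tolerance.

Zhu et al. (2022) analyzed the case of fixed steps by means of inverse modified differential equations (IMDE). For a method of order $p$ with step $h$, they bounded the distance from $f_\theta$ to the true field $f$ by $Ch^p$ plus a multiple of the learning loss. Among the limitations they listed are that the loss must be small on a complex ball, where there are no data, and that adaptive steps are not covered. One expects that, for an adaptive solver, the tolerance takes the place of $h^p$.

This expectation needs a bound that is uniform over all models that training could return. The classical theory of adaptive solvers fixes the vector field and then lets the tolerance tend to zero, so it does not give one. We find a necessary and sufficient condition for such a bound, which we call polynomial exactness. Our results are the following.

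- For a polynomially exact pair, the error of $f_\theta$ along a sampled trajectory is bounded by the training loss, the tolerance and a sub-exponentially small term. Sampling times and step sequences are arbitrary, and the constants are independent of the dimension.
- Every other pair admits uniformly bounded analytic models with zero loss, zero error estimate and a bias that is a fixed power of the step. This applies to every explicit pair whose estimate is $O(h^3)$, whatever its order and number of stages.
- There is a polynomial system in $\mathbb R^4$ on which Dormand–Prince error control fails to converge as the tolerance tends to zero, from every initial value and with every first step.
- Sampling the defect at three interior points of each step gives the Dormand–Prince method the bound of the first item.

### 1.1 Related Works

The IMDE analysis was extended to unrolled implicit schemes by Zhu et al. (2023). There the number of iterations is adaptive, but the step is fixed and the loss is still measured on a complex ball. Keller and Du (2021) and Du et al. (2022) obtained bounds from trajectory data for fixed-step multistep methods. Allauzen et al. (2022) observed that an adaptive solver may hardly refine its steps during training. Pal et al. (2021) add the solver's estimates to the objective, which rewards models whose estimates are small.

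For a fixed equation, the relation between tolerance and global error was studied by Stetter (1980), Higham (1991) and Calvo et al. (1997). Stuart (1997) and Lamba and Stuart (1998) proved convergence under non-degeneracy conditions or for special classes of equations. Particular failures are known: spurious fixed points can survive error control (Aves et al., 1997), and some high-order Fehlberg estimators vanish on quadrature problems (Shampine, 1976). We know of no earlier classification of all pairs, and of no earlier field on which the Dormand–Prince estimate vanishes identically while the method is inexact.

Defect sampling is due to Enright (1989); what we add is a uniform guarantee for finitely many samples. Bounds based on a norm of the whole residual are a different matter, see Ranocha and Giesselmann (2023). Our use of Markov's inequality follows Ehlich and Zeller (1964). Appendix B.6 uses the group of Butcher (1972), and an argument about denominators in the spirit of Eisenstein's proof that the logarithm is transcendental.

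## 2 Preliminaries

We write $\phi_{t,g}$ for the flow of $y'=g(y)$ in $\mathbb R^D$, $\|\cdot\|$ for the maximum norm, and $\|g\|_{\mathcal K}=\sup_{\mathcal K}\|g\|$. The last coordinate vector is $\mathbf n$. For $\mathcal K\subset\mathbb R^D$, let $\mathcal B(\mathcal K,r)$ be its $r$-neighborhood in $\mathbb C^D$. The class $\mathcal A(\mathcal K,m,r)$ consists of the real vector fields that are holomorphic and bounded by $m$ on $\mathcal B(\mathcal K,r)$. This is the regularity assumed by Zhu et al. (2022).

A *Runge–Kutta pair* is given by real coefficients $a_{ij},b_i,e_i$, with nodes $c_i=\sum_j a_{ij}$:
$$
v_i=x+h\sum_{j=1}^I a_{ij}g(v_j),\qquad
\Phi_{h,g}(x)=x+h\sum_{i=1}^I b_ig(v_i),\qquad
E_{h,g}(x)=h\sum_{i=1}^I e_ig(v_i).
$$
For implicit methods the stages are the solution near $x$. The estimator has *order* $q$ if $E_{h,g}=h^qE_q(g)+O(h^{q+1})$ for all $g$, and $E_q(g)\neq0$ for some $g$. We always assume that $q\ge2$ and that $\Phi$ has order at least $q-1$. This includes embedded pairs, with or without local extrapolation, and step doubling. It implies
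$$
\sum_i b_ic_i^k=\frac1{k+1},\qquad \sum_i e_ic_i^k=0,\qquad 0\le k\le q-2. \tag{1}
$$

A *run* is a sequence $y_{j+1}=\Phi_{h_j,g}(y_j)$ with positive steps $h_j$ and estimates $\mathrm{est}_j=\|E_{h_j,g}(y_j)\|$. It is *accepted at tolerance* $\varepsilon$ if $\mathrm{est}_j\le\varepsilon h_j$ for all $j$. We make no assumption on how the steps were found. Arithmetic is exact.

### 2.1 Neural ODE with an Adaptive Solver

Let $x(t)$, $0\le t\le\tau$, solve the true system $y'=f(y)$, and let $\mathcal K$ be its range. The data are the values $x(t_n)$ at times $0=t_0<\dots<t_N=\tau$. Put $T_n=t_{n+1}-t_n$ and $T=\max_nT_n$.

For each $n$ the solver performs a run for $f_\theta$, starting at $x(t_n)$ and of total length $T_n$, with output $\Psi_n$. The training loss and the accumulated estimate are
$$
\mathcal L=\max_n\frac{\|\Psi_n-x(t_{n+1})\|}{T_n},\qquad
\mathcal E=\max_n\frac1{T_n}\sum_j\mathrm{est}_{n,j}.
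$$
Both are computed during training. If all runs are accepted at tolerance $\varepsilon$, then $\mathcal E\le\varepsilon$.

We call a pair *reliable* if for all $m,r,\tau,M$ there are $C$ and $T_0>0$ such that
$$
\|f_\theta-f\|_{\mathcal K}\le C(\mathcal L+\mathcal E+T^M)
$$
for all $f,f_\theta\in\mathcal A(\mathcal K,m,r)$, all data with $T\le T_0$, and all runs.

## 3 Main Results

### 3.1 Polynomial Exactness

**Definition 3.1.** A pair with an estimator of order $q$ is *polynomially exact* if the following holds. Whenever $g$ is analytic and $y'=g(y)$ has a polynomial solution $P$ of degree at most $q-1$,
$$
\Phi_{h,g}(P(0))=P(h)\quad\text{and}\quad E_{h,g}(P(0))=0\qquad\text{for all small }h.
$$

**Theorem 3.2.** *A Runge–Kutta pair is reliable if and only if it is polynomially exact. An explicit pair is reliable if and only if $q=2$.*

*Proof.* Combine Theorem 3.3, Theorem 3.5 and Lemma 3.6 below. ∎

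Stage order $q-1$, that is, $\sum_ja_{ij}c_j^{k-1}=c_i^k/k$ for all $i$ and $1\le k\le q-1$, is sufficient. Indeed, it gives $v_i=P(c_ih)$, and (1) applies. So the Heun–Euler pair is reliable. So is any $s$-stage collocation method with nonzero nodes, if its estimator is the $s$-th divided difference of $g(x),g(v_1),\dots,g(v_s)$ at the nodes $0,c_1,\dots,c_s$, multiplied by $h$. Reliable implicit pairs therefore exist for every $q$.

The pairs of Bogacki–Shampine, Fehlberg 4(5), Dormand–Prince and Tsitouras are not reliable. Neither is step doubling for any explicit method of order at least two.

### 3.2 The Discrepancy between $f_\theta$ and $f$

**Theorem 3.3.** *Let the pair be polynomially exact and let $f,f_\theta\in\mathcal A(\mathcal K,m,r)$. There are $C,\gamma,T_0>0$, depending only on $m,r,\tau$ and the pair, such that for $T\le T_0$,*
$$
\|f_\theta-f\|_{\mathcal K}\le 2\mathcal L+C\mathcal E+C\exp(-\gamma/T^{1/4}).
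$$

*Proof.* See Appendix B.3. ∎

The bound holds between the data points as well as at them. Apart from regularity, nothing is assumed about how the model generalizes.

In tasks such as classification there is one long run and no true system. The question is then whether the output agrees with the flow of the trained field, so that a more accurate solver may be substituted at test time.

**Theorem 3.4.** *Let the pair be polynomially exact. Let $\mathcal K=\{\phi_{t,f_\theta}(x):0\le t\le\tau\}$ and $f_\theta\in\mathcal A(\mathcal K,m,r)$. Consider a run from $x$ of length $\tau$, with output $\Psi$, that is accepted at tolerance $\varepsilon$ and satisfies*
$$
h_j\le\lambda\tau,\qquad |h_{j+1}-h_j|\le\lambda\min(h_j,h_{j+1}).
$$
*There are $C,\gamma,\lambda_0>0$, depending only on $m,r,\tau$ and the pair, such that for $\lambda\le\lambda_0$,*
$$
\|\Psi-\phi_{\tau,f_\theta}(x)\|\le C\varepsilon+C\exp(-\gamma/\sqrt\lambda).
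$$

*Proof.* See Appendix B.3. ∎

With $\lambda=\gamma^2/\log^2(1/\varepsilon)$ the error is $O(\varepsilon)$, uniformly in the trained field and the initial value. No non-degeneracy of $E_q(f_\theta)$ is required.

### 3.3 Biased Models with Zero Error Estimate

**Theorem 3.5.** *Suppose that the pair is not polynomially exact. Then there are $D,M,m,r,\tau$ with the following property. For each small $h>0$ there are a field $f^h$ and one of its trajectories $x^h(t)$, $0\le t\le\tau$, with range $\mathcal K^h$, such that $f^h$ and*
$$
g^h=f^h+h^M\mathbf n
$$
*belong to $\mathcal A(\mathcal K^h,m,r)$, do not depend on the last coordinate, and satisfy*
$$
E_{h,g^h}(x^h(t))=0,\qquad \Phi_{h,g^h}(x^h(t))=x^h(t+h),\qquad 0\le t\le\tau-h .
$$

*Proof.* See Appendix B.4. ∎

Take $T=h=\tau/N$ and $f_\theta=g^h$. A solver whose first trial step is the data step accepts it at every tolerance. Then $\mathcal L=\mathcal E=0$ and $\|f_\theta-f\|_{\mathcal K}=T^M$, so the pair is not reliable. A penalty on the estimates leaves this model a global minimizer. A single run of $N$ equal steps has error $\tau h^M$, so the conclusion of Theorem 3.4 fails as well.

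**Lemma 3.6.** *An explicit pair is polynomially exact if and only if $q=2$.*

*Proof.* See Appendix B.5. ∎

One might hope that data filling a ball, as in Zhu et al. (2022), would exclude such models. For a large class of pairs they do not.

**Theorem 3.7.** *Suppose that $E_q$ is not a constant multiple of the map $g\mapsto\partial_t^q\phi_{t,g}|_{t=0}$. Then there are vector fields $f^h,g^h$ on some $\mathbb R^D$, polynomial in the state and in $h$, such that for all $h>0$,*
$$
E_{h,g^h}\equiv0\quad\text{and}\quad\Phi_{h,g^h}\equiv\phi_{h,f^h}\quad\text{on }\mathbb C^D,
$$
*while $g^h-f^h=h^M\chi\,\mathbf n+O(h^{M+1})$ for some $M$ and a nonzero polynomial $\chi$.*

*Proof.* See Appendix B.6. ∎

The hypothesis holds for Dormand–Prince and for the classical fourth-order method with step doubling.

### 3.4 The Dormand–Prince Pair

The preceding models depend on the step. For the Dormand–Prince pair, which has $q=5$, a single field defeats the estimator at all steps.

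**Theorem 3.8.** *Let $g$ be the vector field of*
$$
y_1'=1,\qquad y_2'=2y_1,\qquad y_3'=4y_1^3+\alpha y_1(y_2-y_1^2),\qquad y_4'=y_1y_3+\mu y_1^5,
$$
*where $\alpha=-1102026/216053$ and $\mu=87144/12709$. For all $x\in\mathbb C^4$ and all $h$, the Dormand–Prince pair gives*
$$
E_{h,g}(x)=0,\qquad \Phi_{h,g}(x)=\phi_{h,g}(x)-\frac{\mu}{5400}h^6\mathbf n .
$$

*Proof.* See Appendix B.7. ∎

A run of length $T$ thus has error $\frac{\mu}{5400}\sum_jh_j^6$. After a zero estimate, a standard controller multiplies the step by a fixed $\rho>1$, subject to a cap $H$ and to shortening the last step. Whatever the first step, the longest step is then at least $\min\{H,T(\rho-1)/(2\rho-1)\}$. Hence the error does not tend to zero with the tolerance.

For learning, let the true system be $g$ and let all runs share the steps $h_j$. The biased model $g+\frac{\mu}{5400T}\sum_jh_j^6\,\mathbf n$ then has zero loss and zero estimate on all of $\mathbb C^4$.

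The failure is not confined to special true systems. The next result applies to every curved trajectory, once the state is padded with three zeros as in augmented Neural ODE (Dupont et al., 2019).

**Theorem 3.9.** *Let $x(t)$ solve an analytic system $y'=f(y)$ in $\mathbb R^D$, with $x'(0)$ and $x''(0)$ linearly independent. In $\mathbb R^{D+3}$ put $F(y,z)=(f(y),0)$ and $X=(x,0)$. For every $M$ and every $w\in\mathbb R^D$ there are $m,r,\tau$ and fields $g^h\in\mathcal A(X([0,\tau]),m,r)$ for which the Dormand–Prince pair gives*
$$
E_{h,g^h}(X(t))=O(h^M),\qquad \Phi_{h,g^h}(X(t))=X(t+h)+O(h^M)
$$
*uniformly on $[0,\tau]$, while the first $D$ components of $(g^h-F)(X(0))$ equal $h^5w+O(h^6)$.*

*Proof.* See Appendix B.8. ∎

A bias of order $h^5$ is what the fixed-step method has with no error control at all.

There is an inexpensive remedy. A *dense output of degree $q-1$* is
$$
P(\vartheta h)=x+h\sum_ib_i(\vartheta)g(v_i),
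$$
where the $b_i(\vartheta)$ are polynomials of degree at most $q-1$ with $b_i(0)=0$, $b_i(1)=b_i$ and $\sum_ib_i(\vartheta)=\vartheta$.

**Theorem 3.10.** *Consider any Runge–Kutta method with a dense output of degree $q-1\ge1$. Fix distinct $\vartheta_1,\dots,\vartheta_q\in[0,1]$ and use the estimate*
$$
\mathrm{est}=h\max_{1\le k\le q}\|P'(\vartheta_kh)-g(P(\vartheta_kh))\| .
$$
*Then the conclusions of Theorems 3.3 and 3.4 hold.*

*Proof.* See Appendices B.1 and B.3. ∎

The quartic dense output of Dormand–Prince (Shampine, 1986) has order four and zero defect at both ends of the step. So this estimate costs three additional evaluations and is still $O(h^5)$. It escapes Theorem 3.2 because it tests several combinations of stages separately.

### 3.5 Discussion on the Conditions

The last term in Theorem 3.3 cannot be dropped. The reason is aliasing, as in Example 3.5 of Zhu et al. (2022). Take $f=(1,0)$, the data $(nT,0)$, and
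$$
f_\theta=\big(1,\ \exp(-2\pi r/T)\,(1-\cos(2\pi y_1/T))\big).
$$
This field is bounded by $2$ on $\mathcal B(\mathcal K,r)$, and the Heun–Euler pair with $h=T$ gives $\mathcal L=\mathcal E=0$.

The proofs of Theorems 3.3 and 3.4 use only the following property of a method and its estimate.

**Assumption 3.11.** There are $q\ge2$, $\kappa\ge1$ and, for each $m,r$, constants $K,h_0>0$ with this property. Let $g\in\mathcal A(\{x\},m,r)$ in any dimension, $0<h\le h_0$, and $z(s)=\phi_{s,g}(x)$. Then the local error $l=\Phi_{h,g}(x)-z(h)$ satisfies $\|l\|\le Kh^2$, and for every $v\in\mathbb R^D$,
$$
\|l\|+h^q\|v\|\le K(\mathrm{est}+h^q\omega),\qquad \omega=\max_{|s|\le\kappa h}\|z^{(q)}(s)-v\| . \tag{2}
$$

Thus the estimate can be trusted on a step where $z^{(q)}$ is nearly constant. Analyticity supplies enough such steps.

## 4 Conclusion and Limitations

Polynomial exactness decides whether the estimate of a Runge–Kutta pair certifies a trained model. When it holds, a loss on finitely many real data suffices. It fails for all explicit pairs with $q\ge3$, and defect sampling repairs them.

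The negative results show that biased minimizers or near-minimizers exist in the analytic class. They do not show that gradient descent on a particular architecture finds them, and we report no experiments. Except for Theorem 3.8, they concern a prescribed step, so they leave open what randomized steps can achieve for other pairs.

The classification is complete for trajectory data. For data filling an open set, Theorem 3.7 does not settle the pairs that fail polynomial exactness but have $E_q$ proportional to the $q$-th time derivative. Finally, we do not claim that the exponent $1/4$ is optimal.

## A Calculations for the Dormand–Prince Pair

Put $u_i=a_{i2}$ and $\zeta_i=4\sum_ja_{ij}c_j^3-c_i^4$. The tableau of Dormand and Prince (1980) gives:

| $i$ | $c_i$ | $b_i$ | $e_i$ | $u_i$ | $\zeta_i$ |
|---|---|---|---|---|---|
| 1 | 0 | 35/384 | 71/57600 | 0 | 0 |
| 2 | 1/5 | 0 | 0 | 0 | −1/625 |
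| 3 | 3/10 | 500/1113 | −71/16695 | 9/40 | −9/10000 |
| 4 | 4/5 | 125/192 | 71/1920 | −56/15 | −272/1875 |
| 5 | 8/9 | −2187/6784 | −17253/339200 | −25360/2187 | −86944/164025 |
| 6 | 1 | 11/84 | 22/525 | −355/33 | −479/825 |
| 7 | 1 | 0 | −1/40 | 0 | 0 |

It also satisfies
$$
\sum_ja_{ij}c_j=\tfrac12c_i^2,\qquad \sum_ja_{ij}c_j^2=\tfrac13c_i^3\qquad(i\ne2). \tag{3}
$$
Besides (1), we need the following sums.

| $\xi_i$ | $\sum_i b_i\xi_i$ | $\sum_i e_i\xi_i$ |
|---|---|---|
| $c_i^4$ | 1/5 | 71/270000 |
| $c_i^5$ | 1/6 − 1/5400 | 19099/24300000 |
| $\zeta_i$ | 0 | −737/270000 |
| $c_i\zeta_i$ | 1/5400 | −113119/24300000 |
| $u_i$ | 0 | 0 |
| $c_iu_i$ | 0 | −1207/32400 |
| $c_i^2u_i$ | −1/648 | not used |

## B Proofs

In B.1–B.3, all constants depend only on $m,r,\tau$ and the method. Cauchy's estimate in the maximum norm gives Lipschitz bounds independent of $D$.

We repeatedly use a perturbation formula. Let $g,\tilde g$ lie in a fixed class, and suppose $\|\tilde g-g\|\le\rho$ at the stages $\tilde v_i$ of $\tilde g$. Subtracting the stage equations gives $\tilde v_i-v_i=O(h\rho)$ for small $h$. Hence
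$$
E_{h,\tilde g}-E_{h,g}=h\sum_ie_i(\tilde g-g)(\tilde v_i)+O(h^2\rho), \tag{4}
$$
and the same holds for $\Phi$ with $b_i$ in place of $e_i$.

### B.1 Properties of One Step

**Lemma B.1.** *A polynomially exact pair satisfies Assumption 3.11.*

*Proof.* Consistency gives $\|l\|\le Kh^2$. Take $\kappa=\max(1,\max_i|c_i|)$. Let $P$ be the Taylor polynomial of $z$ of degree $q-1$, and let $R(s)=P'(s)-g(P(s))$. For $|s|\le\kappa h$, Taylor's formula gives
$$
z(s)-P(s)=O\big(h^q(\|v\|+\omega)\big),\qquad
R(s)=-\frac{s^{q-1}}{(q-1)!}v+O\big(h^{q-1}\omega+h^q\|v\|\big).
$$

The field $\tilde g(s,y)=(1,g(y)+R(s))$ has the polynomial solution $(s,P(s))$. So its step from $(0,x)$ is exact and has zero estimate for small $h$. This field is uniformly bounded on a complex ball of uniform radius. Its stages are therefore analytic for $|h|\le h_0(m,r)$, and both identities extend to that range.

Comparing $\tilde g$ with $(1,g)$ by (4), we get
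$$
\|l\|\le Ch^q(\|v\|+\omega),\qquad
E_{h,g}(x)=\beta h^qv+O\big(h^q\omega+h^{q+1}\|v\|\big),
$$
where $\beta=\sum_ie_ic_i^{q-1}/(q-1)!$. The choice $v=z^{(q)}(0)$ has $\omega=O(h)$ and shows that $E_q(g)(x)=\beta z^{(q)}(0)$ for all $g$. Thus $\beta\ne0$. For small $h_0$ it follows that $h^q\|v\|\le C(\mathrm{est}+h^q\omega)$, which proves (2). ∎

**Lemma B.2.** *The estimate of Theorem 3.10 satisfies Assumption 3.11 with $\kappa=1$.*

*Proof.* Again consistency gives $\|l\|\le Kh^2$. Let $w=P-z$, where $P$ is the dense output, and let $W=\|w\|_{[0,h]}$. At the sampling points,
$$
\|w'(\vartheta_kh)\|\le\mathrm{est}/h+CW. \tag{5}
$$
Interpolation at $q-1$ of these points reproduces $P'$ exactly, and reproduces $z'$ with error $O(h^{q-1}(\|v\|+\omega))$. Therefore
$$
\|w'\|_{[0,h]}\le C\big(\mathrm{est}/h+W+h^{q-1}(\|v\|+\omega)\big).
$$
Since $w(0)=0$, for small $h$ we obtain $\|l\|\le W\le C(\mathrm{est}+h^q(\|v\|+\omega))$.

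The divided difference at all $q$ points annihilates $P'$. By the Hermite–Genocchi formula, it maps $z'$ to a vector within $\omega/(q-1)!$ of $v/(q-1)!$. With (5) this gives $h^q\|v\|\le C(h^q\omega+\mathrm{est}+hW)$. Insert the bound on $W$ and absorb $h^{q+1}\|v\|$. This proves (2). ∎

### B.2 Estimation of Analytic Functions on Short Intervals

Let $x(t)$, $0\le t\le\tau$, be a trajectory with range $\mathcal K$ of a field in $\mathcal A(\mathcal K,m,r)$. It extends holomorphically to the $r/(2m)$-neighborhood of $[0,\tau]$, with values in $\mathcal B(\mathcal K,r/2)$.

**Lemma B.3.** *Let $u=U\circ x$, where $U$ is real, holomorphic and bounded by $C$ on $\mathcal B(\mathcal K,r/2)$. There are numbers $\epsilon_k=C'\exp(-\gamma'k)$, with $\gamma'>0$, such that for all large $k$, all $0<\delta\le1$, all intervals $J\subset[0,\tau]$, all $s\in J$ and all real $t$,*
$$
|t-s|\le\frac{\delta|J|}{4k^2}\quad\Longrightarrow\quad\|u(t)-u(s)\|\le\delta\|u\|_J+\epsilon_k .
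$$

*Proof.* By Bernstein's theorem on analytic functions, there is a real vector polynomial $Q$ of degree at most $k$ within $\epsilon_k/3$ of $u$ on $[-r/(4m),\tau+r/(4m)]$. For large $k$ this interval contains $t$. Iterating Markov's inequality gives $\|Q^{(j)}\|_J\le(2k^2/|J|)^j\|Q\|_J$. Taylor expansion at $s$ then yields
$$
\|Q(t)-Q(s)\|\le(\exp(\delta/2)-1)\|Q\|_J\le\delta\|Q\|_J .
$$
Replacing $Q$ by $u$ costs at most $\epsilon_k$. ∎

### B.3 Proofs of Theorems 3.3, 3.4 and 3.10

By B.1 it suffices to work under Assumption 3.11. Let $K$ be its constant for $(m,r/2)$, and put $\delta=\min(1/4,1/(2K))$. Write $g=f_\theta$ and $U=\partial_t^q\phi_{t,g}|_{t=0}$. Both $U$ and its derivative are bounded on $\mathcal B(\mathcal K,r/2)$.

Within a run, let $s_j$ be the starting time of step $j$, let $z_j(s)=\phi_{s,g}(y_j)$, and let $l_j=y_{j+1}-z_j(h_j)$. Then $z_j^{(q)}=U\circ z_j$.

**Proof of Theorem 3.3.** The idea is to find one data interval on which the bias is nearly maximal and the estimator can be trusted.

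Put $d=(g-f)\circ x$ and $u=U\circ x$. Let $A=\|d\|_{[0,\tau]}$ be attained at $t^*$. Let $k$ be the largest integer with
$$
(\kappa+1)T\le\frac{\delta^2\tau}{32k^4},
$$
and write $\epsilon=\epsilon_k$. Choose an interval $J\subset[0,\tau]$ of length $\delta\tau/(8k^2)$ containing $t^*$. Let $B=\|u\|_J$ be attained at $s^*$. Apply Lemma B.3 to $d$ on $[0,\tau]$ and to $u$ on $J$. For $|t-s^*|\le(\kappa+1)T$ it gives
$$
\|d(t)-d(t^*)\|\le\delta A+\epsilon,\qquad \|u(t)-u(s^*)\|\le\delta B+\epsilon. \tag{6}
$$

Consider the run on a data interval $[t_n,t_{n+1}]$ containing $s^*$. For small $T$ it stays within $O(T)$ of $x(t_n)$. Put $\rho=\sum_j\|l_j\|$ and $\Delta=\rho+T(A+\epsilon)$. Grönwall's inequality and (6) give
$$
\|z_j(s)-x(s_j+s)\|\le C\Delta\qquad(|s|\le\kappa h_j). \tag{7}
$$

Use (2) with $v=u(s^*)$. By (6) and (7), $\omega\le\delta B+\epsilon+C\Delta$. Since $K\delta\le1$, the terms containing $B$ can be dropped:
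$$
\|l_j\|\le K\,\mathrm{est}_j+Ch_j^q(\epsilon+\Delta).
$$
Sum over $j$, use $\sum_jh_j^q\le T_n$, and absorb $\rho$ for small $T$. We obtain
$$
\rho\le CT_n(\mathcal E+\epsilon+TA). \tag{8}
$$

Finally,
$$
\Psi_n-x(t_{n+1})=\sum_jl_j+\sum_j\int_0^{h_j}\big[g(z_j(s))-g(x(s_j+s))\big]ds+\int_{t_n}^{t_{n+1}}d(t)\,dt .
$$
By (6), the last integral has norm at least $T_n((1-\delta)A-\epsilon)$. With (7) and (8),
$$
\tfrac34A\le\mathcal L+C(\mathcal E+\epsilon+TA).
$$
Choose $T_0$ so that $CT_0\le1/4$. Since $k$ is comparable to $T^{-1/4}$, the theorem follows. ∎

**Proof of Theorem 3.4.** Now $x(t)$ is the trajectory of $g$, and $u=U\circ x$. Let $G=\max_j\|y_j-x(s_j)\|$, the final point included. From $\|l_j\|\le Kh_j^2$ and Grönwall's inequality, inductively, the run stays within $O(\lambda)$ of $x(t)$, and $G\le C\sum_j\|l_j\|$. Let $k$ be the largest integer with $64\kappa\lambda k^2\le\delta$, and write $\epsilon=\epsilon_k$.

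Fix a step $j$ and an interval $J\subset[0,\tau]$ of length $h_j/(4\lambda)$ containing it. Every step $i$ that meets $J$ has $|h_i-h_j|\le\lambda|J|=h_j/4$. On $J$, Lemma B.3 applies to distances up to $4\kappa h_j$.

Let $B=\|u\|_J$ be attained at a point $s^*$ of step $i$. Apply (2) to that step with $v=u(s^*)$. Then $\omega\le\delta B+\epsilon+CG$, and $K\delta\le1/2$ gives
$$
h_j^{q-1}B\le C\varepsilon+Ch_j^{q-1}(\epsilon+G).
$$
Next apply (2) to step $j$ with $v=0$, so that $\omega\le2B+\epsilon+CG$. Since $q\ge2$,
$$
\|l_j\|\le Ch_j\big(\varepsilon+\lambda(\epsilon+G)\big).
$$
Summing gives $G\le C(\varepsilon+\lambda\epsilon+\lambda G)$. Absorb the last term, and note that $k$ is comparable to $\lambda^{-1/2}$. ∎

### B.4 Proof of Theorem 3.5

**Step 1: an exactly solved system whose stages leave the trajectory.** Let $g$ and $P$ violate Definition 3.1. For $n\ge0$, let $G_n$ be the system
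$$
t'=1,\qquad y_0'=P'(t),\qquad y_k'=g(y_{k-1})\quad(1\le k\le n).
$$
It has the solution $\Gamma(t)=(t,P(t),\dots,P(t))$. Call $G_n$ *good* if its step from $\Gamma(t)$ equals $\Gamma(t+h)$ and has zero estimate for all $(t,h)$ near $(0,0)$. By (1), $G_0$ is good.

The stage values of $y_k$ are the $k$-th fixed-point iterates for the stage equations of $g$ at $P(t)$. They are analytic on a common connected neighborhood of $(0,0)$ and converge there to the stages of $g$. If every $G_n$ were good, passing to the limit would contradict the choice of $g$.

So some $G=G_n$ is good while $G_{n+1}$ is not. Let $V_i(t,h)$ be the stages of $G$ from $\Gamma(t)$. By (1), some component $\chi$ of $g(y_n)-P'(t)$ satisfies
$$
\chi\circ\Gamma=0,\qquad\Big(\sum_ib_i\chi(V_i),\ \sum_ie_i\chi(V_i)\Big)\not\equiv(0,0). \tag{9}
$$

**Step 2: grouping the stages.** The germ $\Gamma_i(s,h)=V_i(s-c_ih,h)$ has first coordinate $s$. List the distinct germs among $\Gamma,\Gamma_1,\dots,\Gamma_I$ as $\Lambda_0=\Gamma,\Lambda_1,\Lambda_2,\dots$, and put
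$$
\beta_\nu(a)=\sum_{i:\,\Gamma_i=\Lambda_\nu}b_i\exp(c_ia),\qquad
\eta_\nu(a)=\sum_{i:\,\Gamma_i=\Lambda_\nu}e_i\exp(c_ia).
$$
Interpret $\exp(ch\partial_t)$ as the shift by $ch$. For every function $\psi$,
$$
\sum_ib_i\psi(V_i)=\sum_\nu\beta_\nu(h\partial_t)(\psi\circ\Lambda_\nu),\qquad
\sum_ie_i\psi(V_i)=\sum_\nu\eta_\nu(h\partial_t)(\psi\circ\Lambda_\nu). \tag{10}
$$
By (9), after renumbering, $(\beta_1,\eta_1)\ne(0,0)$.

**Step 3: prescribing values on the curves $\Lambda_\nu$.** Choose a real linear form $\sigma$ for which the germs $\sigma_\nu=\sigma\circ\Lambda_\nu$ are distinct. Write
$$
\prod_{\nu<\nu'}(\sigma_\nu-\sigma_{\nu'})=h^{M_0}\Delta(s,h),\qquad\Delta(\cdot,0)\not\equiv0 .
$$
After a small shift of the time origin, $\Delta(0,0)\ne0$. Given polynomials $\rho_\nu(s,h)$, define, with $s=w_1$,
$$
\psi^h(w)=h^{M_0}\sum_\nu\rho_\nu(s,h)\prod_{\nu'\ne\nu}\frac{\sigma(w)-\sigma_{\nu'}(s,h)}{\sigma_\nu(s,h)-\sigma_{\nu'}(s,h)} .
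$$
The denominator of each product divides $h^{M_0}\Delta$. So $\psi^h(w)$ is analytic in $(w,h)$ near $(\Gamma(0),0)$. Moreover $\psi^h\circ\Lambda_\nu=h^{M_0}\rho_\nu$.

**Step 4: cancelling the estimate but not the error.** Put $(\xi_0,\xi_1)=(\eta_1,-\eta_0)$ if $\eta_1\ne0$, and $(\xi_0,\xi_1)=(0,1)$ otherwise. In both cases $\eta_0\xi_0+\eta_1\xi_1=0$. Let
$$
\mathcal I(a)=\frac{\exp(a)-1}{a},\qquad\Theta=\mathcal I\xi_0-\beta_0\xi_0-\beta_1\xi_1 .
$$
We claim that $\Theta\ne0$. In the second case, $\Theta=-\beta_1\ne0$. In the first case, $\Theta=0$ would make the nonzero exponential sum $(\exp(a)-1)\eta_1(a)$ equal to $a$ times an exponential sum. This contradicts the linear independence of the functions $a^j\exp(ca)$.

Let $\Theta$ vanish to order $k\ge0$ at $a=0$. A suitable multiple $Q(t)$ of $t^k$ satisfies $\Theta(h\partial_t)Q=h^k$. Take $\rho_\nu=\xi_\nu(h\partial_t)Q$ for $\nu=0,1$, and $\rho_\nu=0$ otherwise. Put $M=M_0+k$ and
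$$
g^h(w,z)=(G(w),\psi^h(w)),\qquad f^h=g^h-h^M\mathbf n .
$$
Let $x^h$ be the trajectory of $f^h$ from $(\Gamma(0),0)$. For small $\tau$ and $r$, both fields lie in $\mathcal A(\mathcal K^h,m,r)$ with $m$ independent of $h$.

Since $G$ is good, only the last coordinate remains to be checked. Its estimate vanishes by (10). Its numerical increment under $g^h$ is
$$
h^{M_0+1}(\beta_0\xi_0+\beta_1\xi_1)(h\partial_t)Q
=h^{M_0+1}\mathcal I(h\partial_t)\rho_0-h^{M+1}
=\int_t^{t+h}\big(\psi^h(\Gamma(s))-h^M\big)ds .
$$
This is its exact increment under $f^h$. ∎

### B.5 Proof of Lemma 3.6

Every method has stage order one, which settles $q=2$.

Suppose that an explicit pair with $q\ge3$ is polynomially exact. Count $\Phi$ as a last stage, with node $1$. A *test problem* is an analytic field with a polynomial solution $P$ of degree at most two. Call stage $i$ *exact* if $v_i=P(c_ih)$ for every test problem and all small $h$. The last stage is exact, so there is a first exact stage $i$ with $c_i\ne0$.

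For each inexact stage $j<i$, choose a test problem on which it is inexact. Form the product of these problems with $w_1'=1$, $w_1(0)=0$, and let $\Gamma$ be its solution. Put $Q(w)=\|w-\Gamma(w_1)\|_2^2$. By analyticity we can fix a small $h_*>0$ at which $Q_j:=Q(v_j)>0$ for all these $j$. Append the equation
$$
z'=2w_1\prod_{j<i,\ j\text{ inexact}}\big(1-Q(w)/Q_j\big),\qquad z(0)=0 .
$$
Its solution is $z=t^2$, so the enlarged system is a test problem.

At $h=h_*$ the new right-hand side vanishes at every stage $j<i$. At an inexact stage the product vanishes, and at an exact stage $w_1=c_jh_*=0$. So the $z$-component of $v_i$ is $0$ instead of $c_i^2h_*^2$. This component is analytic in $h$ on an interval containing $0$ and $h_*$. Hence stage $i$ is not exact, a contradiction. ∎

### B.6 Proof of Theorem 3.7

We use the embedding theorem of Cassels (1976): *if a field is finitely generated over $\mathbb Q$ and finitely many of its nonzero elements are given, then for infinitely many primes $p$ it embeds in $\mathbb Q_p$ so that these elements become units of $\mathbb Z_p$.* The exact flow will produce a denominator $p$, which the method cannot produce.

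**Step 1: Butcher's group.** Put $\ell=q-1$. Take a coordinate $w_{\mathsf t}$ of degree $|\mathsf t|$ for each rooted tree $\mathsf t$ with $|\mathsf t|\le\ell$ vertices. Let $\mathcal P_n$ be the polynomials that are homogeneous of degree $n$ in this grading. Let $G$ be the system
$$
w_{\mathsf t}'=w_{\mathsf t_1}\cdots w_{\mathsf t_k}\qquad\text{for }\mathsf t=[\mathsf t_1,\dots,\mathsf t_k].
$$
Its solution from $0$ is $w_{\mathsf t}(s)=s^{|\mathsf t|}/\mathsf t!$, where $\mathsf t!=|\mathsf t|\prod_j\mathsf t_j!$.

The state space is a group with identity $0$ under
$$
(w\cdot a)_{\mathsf t}=\sum_{\mathsf u}a_{\mathsf u}\prod_{\mathsf v\in\mathsf t\setminus\mathsf u}w_{\mathsf v}.
$$
Here $\mathsf u$ runs over the subtrees containing the root and the empty tree, and $a_\emptyset=1$ (Butcher, 1972; Hairer et al., 2006, Section III.1). Induction on trees shows that the stages of $G$ from $w$, with $h=1$, are $w\cdot V_i$, where $V_i$ are the stages from $0$. The entries of $V_i$ are integer polynomials in the $a_{ij}$.

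The left-invariant vector fields $X_{\mathsf t}\psi(w)=\partial_{a_{\mathsf t}}\psi(w\cdot a)|_{a=0}$ have integer coefficients and lower degrees by $|\mathsf t|$. They span a graded Lie algebra with integer structure constants. The field $X=X_\bullet$ is $G$.

Let $\mathcal U=\bigoplus_n\mathcal U_n$ be the enveloping algebra. At $0$, a product $X_{\mathsf t_1}\cdots X_{\mathsf t_k}$ equals $\partial_{\mathsf t_1}\cdots\partial_{\mathsf t_k}$ plus derivatives of lower order. So the pairing $(Y,\psi)\mapsto Y\psi(0)$ of $\mathcal U_n$ with $\mathcal P_n$ is triangular in the Poincaré–Birkhoff–Witt (PBW) and monomial bases. Its diagonal entries divide $n!$. It is therefore perfect in characteristic zero, and also over $\mathbb Z_p$ and $\mathbb F_p$ when $n<p$.

**Step 2: the estimator as an operator.** On polynomials define
$$
\mathsf E\psi(w)=\sum_ie_i\psi(w\cdot V_i),\qquad
\mathsf B\psi(w)=\sum_ib_i\psi(w\cdot V_i),\qquad
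\mathsf I\psi=\int_0^1\psi\circ\phi_{s,G}\,ds .
$$
For the system $(G,\psi)$ with $h=1$, these are the estimate, the numerical increment and the exact increment of the added coordinate.

By left invariance, $\mathsf E=\sum_n\mathsf E_n$ with $\mathsf E_n\in\mathcal U_n$. The number $\mathsf E(w_{\mathsf t_1}\cdots w_{\mathsf t_k})(0)$ is the elementary weight of the estimator for the tree $[\mathsf t_1,\dots,\mathsf t_k]$. Hence $\mathsf E_n=0$ for $n<\ell$. In the same way $X^\ell$ gives the weights $q!/\mathsf t!$, $|\mathsf t|=q$, of the $q$-th time derivative. By hypothesis, $L=\mathsf E_\ell$ is not a multiple of $X^\ell$.

It follows also that $G$ has zero estimate, since its components have degree below $\ell$. It is integrated exactly because $\Phi$ has order at least $\ell$.

**Step 3: reduction modulo a prime.** Let $\mathbb K\subset\mathbb R$ be the field generated by the coefficients of the pair. Choose a nonzero PBW coefficient of $L$ other than that of $X^\ell$. Embed $\mathbb K$ in $\mathbb Q_p$, with $p>q$, so that this coefficient and all nonzero coefficients of the pair are units. Then $\mathsf E$, $\mathsf B$ and $L$ are defined over $\mathbb Z_p$.

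Over $\mathbb F_p$, the algebra $\mathcal U$ is a domain and $L\ne0$. So right multiplication by $L$ is injective. By duality, $L:\mathcal P_n\to\mathcal P_{n-\ell}$ is onto for $\ell\le n<p$. By Nakayama's lemma it is also onto over $\mathbb Z_p$.

Next, $X^{p-1}\notin\mathcal UL$ over $\mathbb F_p$. To see this, filter $\mathcal U$ by the number of factors $X_{\mathsf t}$ with $|\mathsf t|\ge2$. These fields span an ideal $\mathfrak n$. The associated graded algebra is the skew polynomial ring $S(\mathfrak n)[X;\operatorname{ad}X]$, which is a domain. Thus filtration degrees add under multiplication. But $L$ has positive filtration degree, and $X^{p-1}$ has degree zero.

By duality there is an element of $\mathcal P_{p-1}$ over $\mathbb F_p$ that is annihilated by $L$ and not by $X^{p-1}$. By surjectivity it has a lift over $\mathbb Z_p$ that is annihilated by $L$. By surjectivity again, we can add terms of successively lower degree to obtain $\psi\in\mathbb Z_p[w]$ with $\mathsf E\psi=0$.

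Now $\mathsf B\psi(0)\in\mathbb Z_p$. Along the exact solution, $\psi(w(s))=\sum_{n<p}\beta_ns^n$ with $\beta_n\in\mathbb Z_p$, and $\beta_{p-1}=X^{p-1}\psi(0)/(p-1)!$ is a unit. Hence
$$
\mathsf I\psi(0)=\sum_{n<p}\frac{\beta_n}{n+1}\notin\mathbb Z_p .
$$
So $\mathsf B-\mathsf I$ does not vanish on the kernel of $\mathsf E$ in degrees below $p$. This is a rank condition on matrices over $\mathbb K$. There is therefore a real polynomial $\psi$ of degree below $p$ with $\mathsf E\psi=0$ and $\mathsf B\psi\ne\mathsf I\psi$.

**Step 4: scaling.** The operator $\mathsf I$ is the identity plus a degree-lowering operator. So $\varphi=\mathsf I^{-1}\mathsf B\psi$ exists and differs from $\psi$. With $\psi_n,\varphi_n$ the homogeneous components, put
$$
g^h=\Big(G,\sum_{n<p}h^{p-1-n}\psi_n\Big),\qquad f^h=\Big(G,\sum_{n<p}h^{p-1-n}\varphi_n\Big).
$$
Both identities of the theorem hold for $h=1$. The linear map $w_{\mathsf t}\mapsto h^{|\mathsf t|}w_{\mathsf t}$, $z\mapsto h^pz$ carries $g^1,f^1$ to $hg^h,hf^h$, so they hold for every $h>0$. The polynomial $\chi$ is the top component of $\psi-\varphi$. ∎

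For Dormand–Prince, weights proportional to $1/\mathsf t!$ would force $\sum_ie_i\zeta_i=0$, contrary to Appendix A. For step doubling of the classical method, the weights of the bushy and tall trees of order five have opposite signs. So the theorem applies to both.

### B.7 Proof of Theorem 3.8

Put $t=x_1$ and $t_i=t+c_ih$. The quantity $y_2-y_1^2$ is conserved by the flow. So the exact solution has $y_3(s)=(t+s)^4$ plus a quadratic in $s$.

By (3), $y_2-y_1^2$ has its initial value at every stage except the second, where it is smaller by $h^2/25$. Since $b_2=e_2=0$, (1) shows that the first three components are integrated exactly, with zero estimate. For $i\ne2$, (3) also gives
$$
(v_i)_3=y_3(c_ih)+h^4\zeta_i-\frac{\alpha}{25}h^3\Big(t+\frac h5\Big)u_i .
$$
Consequently, for $i\ne2$,
$$
g_4(v_i)=y_4'(c_ih)+h^4t_i\zeta_i-\frac{\alpha}{25}h^3\Big(t+\frac h5\Big)t_iu_i,
$$
where $y_4'(s)=(1+\mu)(t+s)^5$ plus a cubic in $s$. By Appendix A, the last component of the estimate is
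$$
h^5t\left[\frac{355(1+\mu)-737}{270000}+\frac{1207\alpha}{810000}\right]
+h^6\left[\frac{19099(1+\mu)-113119}{24300000}+\frac{1207\alpha}{4050000}\right].
$$
We have $1+\mu=99853/(71\cdot179)$ and $1207\alpha=-1102026/179$. The first numerators in the two brackets are $367342/179$ and $6612156/179$. Since $3\cdot367342=1102026$ and $6\cdot1102026=6612156$, both brackets vanish.

With the weights $b_i$, the same expression gives the local error
$$
h^6\Big[-\frac{1+\mu}{5400}+\frac1{5400}\Big]=-\frac{\mu h^6}{5400}.\qquad∎
$$

### B.8 Proof of Theorem 3.9

**The family of models.** Since $x'(0)$ and $x''(0)$ are independent, there are analytic functions $s(y),\eta(y)$ near $x(0)$ with
$$
s(x(t))=t,\qquad\eta(x(t))=0,\qquad\eta'(x(t))\,x''(t)=-50 .
$$
For $z\in\mathbb R^3$ put
$$
\xi(s)=(1,s,s^2),\qquad L_1(s,z)=sz_1-z_2,\qquad L_2(s,z)=s^2z_1-2sz_2+z_3,
$$
so that $L_k(s,\xi(t))=(s-t)^k$. With $s=s(y)$, consider
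$$
g_0(y,z)=\big(f(y),\eta(y)\xi(s)\big),\qquad
g=g_0+L_1(s,z)\beta(s)+L_2(s,z)\Omega+h^5d(s).
$$
Here $\Omega\in\mathbb R^D\times\{0\}$ is constant. The functions $\beta,d$ take values in $\mathbb R^{D+3}$, and are analytic in $s$ and polynomial in $h$. A superscript $z$ denotes the last three components. When $d=0$, the curve $X$ is an exact solution.

**The stages.** By (3), the stages from $X(t)$ are $X(t+c_ih)+O(h^3)$, except that the second has the extra term $-h^2X''(t)/50$. Write $\eta_i,s_i,L_{k,i}$ for the values at stage $i$. Then
$$
\eta_2=h^2+O(h^3),\qquad\eta_i=O(h^3)\ \ (i\ne2),\qquad s_i=t+c_ih+O(h^2).
$$
The $z$-component of stage $i$ is
$$
h\sum_ja_{ij}\big[\eta_j\xi(s_j)+L_{1,j}\beta^z(s_j)\big]+O(h^6).
$$
Applying first $L_1(s_i,\cdot)$ and then $L_2(s_i,\cdot)$ gives
$$
L_{1,i}=h^4u_i(c_i-\tfrac15)+O(h^5), \tag{11}
$$
$$
L_{2,i}=h^5\Big[u_i(c_i-\tfrac15)^2+L_2(t,\beta^z(t))\sum_ja_{ij}u_j(c_j-\tfrac15)\Big]+O(h^6). \tag{12}
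$$

**Leading order.** By (4), (11) and Appendix A,
$$
E_{h,g}(X(t))=h^5\Big[E_5(g_0)(X(t))-\frac{1207}{32400}\beta(t)\Big]+O(h^6).
$$
Let $\beta_0$ make the bracket vanish. It does not depend on $\Omega$. Since $e_2=0$,
$$
L_2\big(t,E^z_{h,g_0}(X(t))\big)=h\sum_ie_i\eta_i(t-s_i)^2=O(h^6).
$$
Hence $L_2(t,\beta_0^z(t))=0$.

Let $h^6l_*(t)$ be the leading local error for $\beta=\beta_0$, $\Omega=0$ and $d=0$. By (4), (12) and Appendix A, for $\beta=\beta_0$,
$$
\Phi_{h,g}(X(t))-X(t+h)=h^6\Big[l_*(t)-\frac{\Omega}{648}+d(t)\Big]+O(h^7).
$$
Put $d_0=\Omega/648-l_*$. Choose $\Omega$ so that the first $D$ components of $d_0(0)$ equal $w$.

**Higher orders.** Suppose that, for some $n\ge1$, the estimate is $O(h^{n+5})$ and the mismatch with $X(t+h)$ is $O(h^{n+6})$. Both are analytic in $(t,h)$.

By (4) and (11), adding $h^n\beta_n$ to $\beta$ changes the estimate by $-\frac{1207}{32400}h^{n+5}\beta_n(t)+O(h^{n+6})$. It changes $\Phi$ only by $O(h^{n+6})$, because $\sum_ib_iu_i(c_i-\frac15)=0$. Choose $\beta_n$ to cancel the leading term of the estimate.

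Adding $h^nd_n$ to $d$ then changes $\Phi$ by $h^{n+6}d_n(t)+O(h^{n+7})$ and the estimate by $O(h^{n+6})$. Choose $d_n$ to cancel the leading mismatch. Both orders have now increased by one.

After finitely many such corrections both quantities are $O(h^M)$. The resulting field $g^h$ is analytic near $X(0)$ and polynomial in $h$, so it lies in a fixed class for small $\tau$, $r$ and $h$. Finally, $(g^h-F)(X(0))=h^5d_0(0)+O(h^6)$. ∎
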